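# Posterior Means from Resamples at a Few Data Points: Minimax Rates in Smooth Location Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao and Hong (2014) estimate a posterior mean function by drawing $m$ resamples from the posterior at each of $n$ data points in $\mathbb R^r$ and smoothing the $n$ averages. Their rate is at best $(mn)^{-2/(r+4)}$, and $n$ must diverge. This paper determines how far that rate can be improved in location models whose prior and error density are both unknown. Each density is a known reference density, such as the normal, times an unknown factor whose logarithm is bounded and $s$-Hölder. The reference pair satisfies a smoothness and tail condition, the resamples are independent, and the data are stationary with joint densities.

For $s>r/2$, the order of the minimax risk at a new point, conditional on the data, is found for every $n$. With $n\le r+1$, consistent estimation is impossible. With $n\ge r+3$, the risk has the parametric order $(mn)^{-1/2}$, whether $n$ is fixed or growing. With $n=r+2$, the risk is governed by Diophantine approximation, and its order is $m^{-s/(s+r)}$, $m^{-1/2}\log m$ or $m^{-1/2}$ according as $s<r$, $s=r$ or $s>r$. By contrast, no estimator based on the resample averages alone is consistent for fixed $n$.

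*Key words*: Bayesian computation; Diophantine approximation; location model; minimax rate; resampling.

*JEL Classification*: C11, C14, C15.

*Abbreviated Title*: Posterior Means from a Few Data Points.

## 1 Introduction

Posterior draws are often available for some data values when a posterior mean is wanted for another. Existing methods fall into three groups.

The first group reweights the draws, as in Geweke (1989). This gives the Monte Carlo rate, but the likelihood must be computable. Gilbert, Lele and Vardi (1999) allow the weights to contain finitely many unknown parameters.

The second group simulates new data from the model, as in approximate Bayesian computation. Its accuracy is studied by Blum (2010), Barber, Voss and Webster (2015), and Li and Fearnhead (2018). These methods need access to a simulator.

The third group treats the draws as responses in a nonparametric regression. Gao and Hong (2014, Section 3) take $m$ posterior resamples at each of $n$ data points in $\mathbb R^r$ and smooth the averages with a kernel. The bandwidth condition of their Theorem 3.1 permits a rate of at best $(mn)^{-2/(r+4)}$. Smoothness alone leaves limited room for improvement. For an $s$-smooth regression function observed at $n$ sites with noise variance $1/m$, DeVore *et al* (2025) obtain the minimax $L_2$ rate $(mn)^{-s/(2s+r)}+n^{-s/r}$, and resampling does not reduce the second term.

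The resamples, however, come from densities that are tied together by Bayes' rule, and averaging discards this information. This paper measures its value in a nonparametric class of location models that contains Example 6.1 of Gao and Hong (2014). The prior and the error density are unknown, apart from reference densities that fix their tails. With independent resamples, stationary data having joint densities, and smoothness $s>r/2$, the findings are as follows:

a) with at least $r+3$ data points, the posterior mean at a new point can be estimated at the rate $(mn)^{-1/2}$, and no faster;

b) with at most $r+1$ data points, it is not identified;

c) with exactly $r+2$ data points, the rate $m^{-1/2}$ is attainable if and only if $s>r$, and the exact rate is found in the other cases;

d) for the whole posterior density, passing from $r+2$ to $r+3$ data points raises the minimax exponent from $s/(2s+2r)$ to $s/(2s+r)$; and

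e) for fixed $n$, no estimator that uses only the resample averages is consistent.

We are not aware of earlier minimax results for this experiment, but several ingredients have precedents. Separating two factors from shifted products by differencing logarithms is the calibration method of Kuhn, Lin and Loranz (1991). The periodic ambiguity caused by shifts on a lattice is known in ptychography (Fannjiang 2019). Diophantine approximation enters boxcar deconvolution in Johnstone and Raimondo (2004), and De Canditiis and Pensky (2006) show that extra channels reduce the ill-posedness there. These two papers treat linear problems with known operators. Lee, Mammen, Nielsen and Park (2015) estimate related multiplicative densities from joint samples. The one-step correction used below follows Pfanzagl (1982), and changes of rate for nonlinear functionals go back to Bickel and Ritov (1988).

Section 2 sets out the model and the estimator. Section 3 gives the rates for the posterior mean, and Section 4 those for the posterior density. Section 5 concludes, and Section 6 contains the proofs.

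## 2 Models and Estimation Methods

### 2.1 Examples and motivation

Let $\theta,z\in\mathbb R^r$. The prior and the likelihood are

$$\pi(\theta)\propto\pi_0(\theta)e^{a(\theta)},\qquad f(z|\theta)=\phi(\theta-z),\qquad \phi(u)\propto\phi_0(u)e^{b(u)},\tag{2.1}$$

where $\pi_0,\phi_0$ are known and $a,b$ are unknown. Let $\gamma_z(\theta)\propto\pi_0(\theta)\phi_0(\theta-z)$ be the reference posterior. The true posterior and its mean are

$$f_z(\theta)=\gamma_z(\theta)\exp\{a(\theta)+b(\theta-z)-c(z)\},\qquad g(z)=\int\theta f_z(\theta)\,d\theta,\tag{2.2}$$

where $c(z)$ is a normalising constant. We observe data $X_1,\dots,X_n$ and resamples $\theta_{i1},\dots,\theta_{im}$ from each $f_{X_i}$. The target is $g(x)$ at a fixed point $x$.

**Example 2.1**: Take $\pi_0$ and $\phi_0$ standard normal. Then $r=1$, $a=b=0$ is Example 6.1 of Gao and Hong (2014). Other choices of $a$ and $b$ give skewed or multimodal priors and errors.

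**Example 2.2** (two and three data points): Let $r=1$, and let $P$ have period $X_2-X_1$. Subtract $P$ from $a$ and add $P(\cdot+X_1)$ to $b$. The posteriors at $X_1$ and $X_2$ do not change, while the posterior at $x$ generally does.

At a third point, the $k$th harmonic of $P$ is visible with gain $|e^{2\pi\mathrm ik\alpha}-1|$, where $\alpha=(X_3-X_1)/(X_2-X_1)$. For irrational $\alpha$ this gain never vanishes, but it comes arbitrarily close to zero.

### 2.2 Assumptions

**Assumption 2.1**: (i) The densities $\pi_0,\phi_0$ are positive and infinitely differentiable. Each partial derivative of $\log\pi_0$ and $\log\phi_0$ grows at most polynomially.

(ii) For some $q>0$ and some norm $|\cdot|$ on $\mathbb R^r$, we have $|\theta|^{-q}\log\{\pi_0(\theta)\phi_0(\theta-z)\}\to-1$ as $|\theta|\to\infty$, uniformly for $z$ in bounded sets.

(iii) For known $s,L>0$, both $a$ and $b$ lie in the Hölder ball $\mathcal H$. That is, with $p=\lceil s\rceil-1$, their partial derivatives of orders $0,\dots,p$ are bounded by $L$, and those of order $p$ are $(s-p)$-Hölder with constant $L$.

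**Assumption 2.2**: (i) The sequence $\{X_i\}$ is stationary, and its finite-dimensional distributions have Lebesgue densities.

(ii) Given the data, the $\theta_{ij}$ are independent, $\theta_{ij}$ has density $f_{X_i}$, and $m\ge3$.

Assumption 2.1(i)(ii) holds for a normal reference prior with normal, Student or logistic reference errors. Assumption 2.2(i) involves no mixing condition, and the data need not lie near $x$. Assumption 2.2(ii) is stronger than the Markov chain sampling allowed by Gao and Hong (2014).

Simulation error is assessed for the data at hand. We therefore study

$$R_{mn}=\inf_{\hat g}\ \sup_{a,b\in\mathcal H}E\big[\,|\hat g-g(x)|\ \big|\ X_1,\dots,X_n\big],\tag{2.3}$$

where $\hat g$ may use all the data and resamples. We write $R_{mn}\asymp_P v_{mn}$ when both $R_{mn}/v_{mn}$ and its reciprocal are $O_P(1)$.

### 2.3 Estimation based on blocks of data points

A *block* is a list $(z_0,\dots,z_{r+\nu})$ of data points. Put $d_i=z_i-z_0$ and $D=(d_1,\dots,d_r)$, which is almost surely invertible. Let $\Lambda=D\mathbb Z^r$. For $k\in\mathbb Z^r$, define $\xi_k=2\pi(D^{-1})'k$ and

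$$\mu_k(z)=e^{-\mathrm i\xi_k'(z-z_0)}-1,\qquad \delta_k^2=\sum_{j=1}^{\nu}|\mu_k(z_{r+j})|^2,\qquad Z_t(K)=\sum_{0<|k|\le K}\frac{|k|^{-2t}}{\delta_k^{2}}.\tag{2.4}$$

The first $r+1$ points determine the posteriors up to a $\Lambda$-periodic function. The other $\nu$ points see its $k$th Fourier coefficient with gain $\delta_k$.

The following operators make the first statement explicit. Fix a smooth, compactly supported $\chi_0\ge0$ whose integer translates sum to one, and put $\chi=\chi_0\circ D^{-1}$. For each $\lambda\in\Lambda$, fix a shortest lattice path from $0$ to $\lambda$, with steps $\pm d_1,\dots,\pm d_r$, that stays within a bounded distance of the segment $[0,\lambda]$.

Given functions $e_0,\dots,e_r$, assign the value $(e_i-e_0)(\theta+\sigma)$ to a step from $\sigma$ to $\sigma-d_i$, and the opposite value to the reverse step. Let $I_\lambda(\theta)$ be the sum along the path. Linear operators $T_{z,i}$ are then defined by

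$$S(\theta)=-\sum_{\lambda\in\Lambda}\chi(\theta+\lambda)I_\lambda(\theta),\qquad \sum_{i=0}^rT_{z,i}e_i=e_0+S(\cdot-z+z_0)-S.\tag{2.5}$$

Their adjoints with respect to Lebesgue measure are written $T_{z,i}^*$.

Now let $s>r/2$ and $N=mn$. Fix $t_0\in(r/2,s)$, and fix $\kappa\in(0,1/5)$ so small that

$$\zeta:=\frac{2s}{2s+r}-5\kappa\ \ge\ \max\Big\{\frac12,\frac{s}{s+r}\Big\}.\tag{2.6}$$

Put $\omega(\theta)=\exp\{-(1-\kappa)|\theta|^q\}$. The blocks and a frequency cut-off $K$ are chosen as follows.

- **Case I** ($n=r+2$): use one block with $\nu=1$, and set $K=N^{1/(2s+2r)}$.
- **Case II** ($n\ge r+3$): cut the data into $\lfloor n/(r+3)\rfloor$ consecutive blocks with $\nu=2$, and set $K=N^{1/(2s+2t_0)}$.

Call a block *$M$-regular* if all $|z_i|\le M$, if $\|D^{-1}\|\le M$ and, in Case II, if $Z_{t_0}(\infty)\le M$. Let $M$ be the least integer exceeding $|x|$ for which at least half of the blocks are $M$-regular. Only these blocks are retained, and "ave" denotes an average over them. At each retained point, split the resamples into three sets of size $m'=\lfloor m/3\rfloor$.

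**Step 1** (pilot). Let $\mathcal N\subset\mathcal H\times\mathcal H$ be a smallest set that approximates every $(a,b)$ within $N^{-s/(2s+r)}$, uniformly on $\{|\theta|\le M+(\log N)^{2/q}\}$. Maximise the joint likelihood of the first sets over $\mathcal N$. Denote the fitted posteriors by $\hat f_z$.

**Step 2** (periodic correction). In each block, let $\theta_{ij}$ run over the second set at $z_i$. For a function $u$, put

$$Y_i(u)=\frac1{m'}\sum_j\frac{u(\theta_{ij})}{\hat f_{z_i}(\theta_{ij})}-\int u.$$

Let $\psi_k(\theta)=|\det D|^{-1}e^{-\mathrm i\xi_k'\theta}$ on $D[0,1)^r$ and $\psi_k=0$ elsewhere. For $k\neq0$, compute

$$\hat B_k=\delta_k^{-2}\sum_{j=1}^\nu\overline{\mu_k(z_{r+j})}\Big\{Y_{r+j}(\psi_k)-\sum_{i=0}^rY_i(T^*_{z_{r+j},i}\psi_k)\Big\}.\tag{2.7}$$

Form the real function $\tilde e(\theta)=\operatorname{ave}\sum_{0<|k|\le K}\hat B_k\mu_k(x)e^{\mathrm i\xi_k'\theta}$. Let $e^*$ be its projection in $L_2(\omega)$ onto the closed convex set of functions with essential oscillation at most $16L$. Let $\tilde f$ be the density proportional to $\hat f_x\exp(e^*)$.

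**Step 3** (correction of the mean). Put $\tilde g=\int\theta\tilde f$ and $\tilde w=(\theta-\tilde g)\tilde f$. In each block, put $\tilde W_k=\int\tilde w(\theta)e^{\mathrm i\xi_k'\theta}d\theta$. Recompute $Y_i$ and $\hat B_k$ from the third sets, and define

$$\hat g=\tilde g-\int\tilde we^*+\operatorname{ave}\Big\{\sum_{0<|k|\le K}\hat B_k\mu_k(x)\tilde W_k+\sum_{i=0}^rY_i(T^*_{x,i}\tilde w)\Big\}.\tag{2.8}$$

Finally, project $\hat g$ onto a fixed Euclidean ball containing every possible value of $g(x)$.

## 3 Minimax Rates for the Posterior Mean

### 3.1 At least $r+3$ data points

The upper bounds in this section are attained by $\hat g$. Theorems 3.1 and 3.2 are proved in Sections 6.2 and 6.3.

**Theorem 3.1**: *Let Assumptions 2.1 and 2.2 hold with $s>r/2$. As $mn\to\infty$ with $n\ge r+3$,*

$$R_{mn}\asymp_P(mn)^{-1/2}.\tag{3.1}$$

The theorem places no condition on the relative sizes of $m$ and $n$, and either may stay fixed. The rate is the one that $mn$ independent draws from the posterior at $x$ itself would give.

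### 3.2 Fewer data points

**Theorem 3.2**: *Let Assumptions 2.1 and 2.2 hold, let $n$ be fixed and let $m\to\infty$.*

*(i) If $n\le r+1$, then $\inf_mR_{mn}>0$ almost surely, for every $s>0$.*

*(ii) If $n=r+2$ and $s>r/2$, then*

$$R_{mn}\asymp_P\begin{cases}m^{-s/(s+r)},& s<r,\\ m^{-1/2}\log m,&s=r,\\ m^{-1/2},&s>r.\end{cases}\tag{3.2}$$

*(iii) If $\nu=n-r-1\ge1$, then $m^{-s\nu/(s\nu+r)}/R_{mn}=O_P(1)$ for every $s>0$.*

For a scalar parameter and $s=2$, three data points thus give the Monte Carlo rate, while two do not give consistency. Part (iii) shows that, at any smoothness, the rate $m^{-1/2}$ requires $n\ge r+1+r/s$.

### 3.3 Estimation based on resample averages

The estimator of Gao and Hong (2014) uses the resamples only through $\bar\theta_i=m^{-1}\sum_j\theta_{ij}$. Let $\bar R_{mn}$ be the risk (2.3) with the infimum restricted to functions of $(X_i,\bar\theta_i)_{i\le n}$. The next result is proved in Section 6.4.

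**Theorem 3.3**: *Let Assumptions 2.1 and 2.2(ii) hold, with any $s>0$. For every fixed $n$ and all data values different from $x$, we have $\liminf_{m\to\infty}\bar R_{mn}>0$.*

Theorem 3.1 therefore cannot be obtained by changing the kernel, the bandwidth or the type of smoother.

## 4 Minimax Rates for the Posterior Density

Let $R^f_{mn}$ be the analogue of (2.3) for estimating $f_x$ under $L_1$ loss. The upper bounds below are attained by $\tilde f$, with $\kappa$ small and $t_0$ close to $r/2$ in part (ii). The proof is in Sections 6.2 and 6.3.

**Theorem 4.1**: *Let Assumptions 2.1 and 2.2 hold with $s>r/2$, and let $mn\to\infty$.*

*(i) If $n=r+2$, then $R^f_{mn}\asymp_Pm^{-s/(2s+2r)}$.*

*(ii) If $n\ge r+3$, then $R^f_{mn}\ge c\,(mn)^{-s/(2s+r)}$ for some $c>0$, and $R^f_{mn}=O_P\big((mn)^{-s/(2s+r)+\eta}\big)$ for every $\eta>0$.*

The exponent in (ii) is that of ordinary density estimation. Part (i) shows that small gains cost a power of $m$ even when $s>r$, where they leave the rate for the mean unchanged.

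## 5 Conclusions and Discussions

In the location models considered here, with $s>r/2$, the rate of Gao and Hong (2014) can be improved to $(mn)^{-1/2}$ and no further. The least number of data points that achieves this rate is $r+2$ if $s>r$, and $r+3$ if $r/2<s\le r$.

Three matters are not settled. First, only lower bounds are proved for $s\le r/2$, and we do not claim that Theorem 3.2(iii) is sharp there. Second, Markov chain resamples, unknown tails and compactly supported priors are not covered. Third, the estimator uses $s$ and $L$, and Step 1 searches a very large set. It establishes the attainable rate, but no practical implementation has been attempted.

## 6 Appendix

Constants $C,c>0$ may depend on $r,s,L,\pi_0,\phi_0,x,\kappa,M$ and the exponents $t,t_0$, and on $n$ where $n$ is fixed. They never depend on $m$, $a$ or $b$. Except in Lemma 6.5 and in $O_P$ statements, probabilities are conditional on the data.

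We use two elementary facts. First, Assumption 2.1 implies, for $|z|\le M$ and every $\kappa'>0$, that

$$c_{\kappa'}\,e^{-(1+\kappa')|\theta|^q}\le f_z(\theta)\le C_{\kappa'}\,e^{-(1-\kappa')|\theta|^q}.\tag{6.1}$$

The same bounds hold for $\hat f_z$ and $\tilde f$.

Second, let $f,f'$ be densities with $\ell=\log(f'/f)$ bounded by a constant. Their squared Hellinger distance, and their Kullback–Leibler and $\chi^2$ divergences in either direction, are then all comparable to

$$\int\ell^2f\asymp\operatorname{Var}_f(\ell).\tag{6.2}$$

The comparison with the left side is pointwise, once the Kullback–Leibler divergence is written as $\int f(e^\ell-1-\ell)$. The two sides are comparable because $\ell$ has mean zero under the weight $f(e^\ell-1)/\ell\asymp f$.

### 6.1 Lemmas

Put $\bar\omega(\theta)=\exp\{-(1-2\kappa)|\theta|^q\}$.

**Lemma 6.1**: *Let $T=T_{z,i}$ for an $M$-regular block and $|z|\le M$. Then $\int(Te)^2\omega\le C\int e^2\bar\omega$, and $|u|\le\omega$ implies $|T^*u|\le C\bar\omega$.*

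*Proof.* If $\chi(\theta+\lambda)\ne0$, then $|\theta+\lambda|\le C$. The path to $\lambda$ then has at most $C(1+|\theta|)$ steps. By convexity of the norm, its vertices $\sigma$ satisfy $|\theta+\sigma|\le|\theta|+C$. Hence

$$(Te)(\theta)=\sum_{\sigma\in\Gamma}c_\sigma(\theta)e(\theta+\sigma),\qquad\Gamma=\Lambda\cup(\Lambda+z_0-z),$$

where $\sum_\sigma|c_\sigma(\theta)|\le C(1+|\theta|)$, and $c_\sigma(\theta)=0$ unless $|\theta+\sigma|\le|\theta|+C$.

For every $y$,

$$\sum_{\theta\in y-\Gamma,\ |\theta|\ge|y|-C}(1+|\theta|)^2\omega(\theta)\le C\bar\omega(y).\tag{6.3}$$

Indeed, the factor $\exp\{-(1-3\kappa/2)|\theta|^q\}$ of $\omega$ is at most $C\bar\omega(y)$ on this range, and the rest is summable uniformly in $y$.

The first claim follows from the Cauchy–Schwarz inequality and (6.3). The second follows from (6.3) and $(T^*u)(y)=\sum_\sigma c_\sigma(y-\sigma)u(y-\sigma)$. ∎

Let $e_z=\log(f_z/\hat f_z)$ be the error of the pilot, so that $|e_z|\le8L$.

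**Lemma 6.2**: *For each $M$-regular block there is a $\Lambda$-periodic function $B=\sum_kB_ke^{\mathrm i\xi_k'\theta}$, with $s$-Hölder norm at most $C$, such that for every $z$,*

$$e_z=B(\cdot-z+z_0)-B+\sum_{i=0}^rT_{z,i}e_{z_i}+\text{constant}.\tag{6.4}$$

*Proof.* By (2.2), $e_z(\theta)=(a-\hat a)(\theta)+(b-\hat b)(\theta-z)+c_z$ with $|c_z|\le4L$. Choose $v$ with $v'd_i=c_{z_0}-c_{z_i}$ for $1\le i\le r$, so that $|v|\le C$. Put $\beta(\theta)=(b-\hat b)(\theta-z_0)+v'\theta$. Then

$$e_z=e_{z_0}+\beta(\cdot-z+z_0)-\beta+\text{constant},$$

and the constant vanishes for $z=z_1,\dots,z_r$.

With $e_i=e_{z_i}$, the path sums therefore telescope to $I_\lambda(\theta)=\beta(\theta+\lambda)-\beta(\theta)$. Thus $S=\beta-B$, where $B(\theta)=\sum_\lambda(\chi\beta)(\theta+\lambda)$. This function is periodic and has bounded Hölder norm. Substituting $\beta=B+S$ gives (6.4). ∎

By Jackson's inequality, the Fourier coefficients of a $\Lambda$-periodic function $F$ with bounded $s$-Hölder norm satisfy

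$$\sum_{|k|>K}|F_k|^2\le CK^{-2s},\qquad\sum_{|k|\le K}|k|^{2t}|F_k|^2\le CK^{2(t-s)_+}\quad(t\ge0,\ t\ne s).\tag{6.5}$$

The second bound follows from the first by dyadic summation. It also holds for $t=s$ when $s$ is an integer, since $F$ then has bounded weak derivatives of order $s$.

For a retained block $G$, put $\varepsilon_G^2=\sum_{i=0}^{r+\nu}\int e_{z_i}^2\bar\omega$, and let $\varepsilon^2=\operatorname{ave}\varepsilon_G^2$.

**Lemma 6.3**: *With probability at least $1-C/N$, we have $\varepsilon^2\le CN^{-\zeta}$.*

*Proof.* This is the usual argument for maximum likelihood over a net; compare Wong and Shen (1995). Put $h=N^{-s/(2s+r)}$. The entropy bound for Hölder balls (van der Vaart and Wellner 1996, Theorem 2.7.1) gives

$$\log|\mathcal N|\le C(\log N)^{2r/q}h^{-r/s}=C(\log N)^{2r/q}Nh^2.$$

Let $\mathcal L$ be the true likelihood of the first sets, which contain at least $cN$ draws. Let $\mathcal L_*$ be the likelihood under an element of $\mathcal N$ that approximates $(a,b)$. By (6.1), the region $|\theta|>(\log N)^{2/q}$ has posterior mass at most $Ch^2$. Hence (6.2) gives $E(\mathcal L/\mathcal L_*)\le e^{CNh^2}$.

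Consider an element of $\mathcal N$ whose squared Hellinger error, averaged over the retained points, exceeds $N^\kappa h^2$. Its likelihood $\mathcal L_1$ satisfies $E(\mathcal L_1/\mathcal L)^{1/2}\le\exp(-cN^{1+\kappa}h^2)$. By the Cauchy–Schwarz inequality,

$$P(\mathcal L_1\ge\mathcal L_*)\le E(\mathcal L_1/\mathcal L_*)^{1/4}\le\exp(CNh^2-cN^{1+\kappa}h^2).$$

A union bound and (6.2) show that, with probability at least $1-C/N$, the average of $\int e_z^2f_z$ over the retained points is at most $CN^\kappa h^2$.

By (6.1), $\bar\omega f_z^{-(1-4\kappa)}\le Ce^{-\kappa|\theta|^q}$. Since $e_z$ is bounded, Hölder's inequality gives $\int e_z^2\bar\omega\le C(\int e_z^2f_z)^{1-4\kappa}$. Jensen's inequality then yields $\varepsilon^2\le C(N^\kappa h^2)^{1-4\kappa}\le CN^{-\zeta}$. ∎

**Lemma 6.4**: *Let $s>r/2$ and $t\ge0$, with $t\ne s$ unless $s$ is an integer. Let $\bar Z_t$ be the maximum of $Z_t(K)$ over the retained blocks. Then*

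$$E\|\tilde f-f_x\|_1\le C\big\{(\bar Z_0/N)^{1/2}+K^{-s}+N^{-\zeta/2}\big\},\tag{6.6}$$

$$E|\hat g-g(x)|\le C\big\{N^{-1/2}\big(1+K^{(t-s)_+}\bar Z_t^{1/2}\big)+\bar Z_0/N+K^{-2s}\big\}.\tag{6.7}$$

*Proof.* Both losses are bounded, so we may condition on Step 1 and assume that $\varepsilon^2\le CN^{-\zeta}\le CN^{-1/2}$.

*(a) Fourier coefficients.* We have $EY_i(u)=\int u\,\{\exp(e_{z_i})-1\}$. Also $\int\bar\omega^2/f_{z_i}\le C$, by (6.1). For $|u|\le C\bar\omega$ it follows that

$$\Big|EY_i(u)-\int ue_{z_i}\Big|\le C\varepsilon_G^2,\qquad\operatorname{Var}Y_i(u)\le C/m.\tag{6.8}$$

For $k\ne0$, we have $\int\psi_k=0$ and $|\psi_k|\le C\omega$. Integrating (6.4) against $\psi_k$ gives

$$\mu_k(z_{r+j})B_k=\int\psi_ke_{z_{r+j}}-\sum_{i=0}^r\int(T^*_{z_{r+j},i}\psi_k)\,e_{z_i}.$$

By Lemma 6.1 and (6.8),

$$|E\hat B_k-B_k|\le C\varepsilon_G^2/\delta_k,\qquad\operatorname{Var}\hat B_k\le C/(m\delta_k^2).\tag{6.9}$$

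*(b) The density.* A $\Lambda$-periodic $F$ satisfies $\int|F|^2\omega\le C\sum_k|F_k|^2$. Average (6.4) at $z=x$ over the blocks. Up to a constant, $\tilde e-e_x$ is then a sum of four terms, whose expected squared norms in $L_2(\omega)$ are bounded as follows.

- The centred noise contributes $C\bar Z_0/N$, because there are at least $cn$ independent blocks.
- The bias in (6.9) contributes $C\bar Z_0\varepsilon^4\le C\bar Z_0/N$.
- The frequencies $|k|>K$ contribute $CK^{-2s}$, by (6.5).
- The terms $T_{x,i}e_{z_i}$ contribute $C\varepsilon^2$, by Lemma 6.1.

Projection does not increase this error, since $e_x$ plus any constant has oscillation at most $16L$.

Put $\Delta=\log(f_x/\tilde f)$ and $\rho^2=\int\Delta^2\omega$. The function $\Delta$ is bounded and equals $e_x-e^*$ up to a constant. It has mean zero under a weight comparable to $\tilde f$, so $|c_1|\le C\int|\Delta-c_1|\tilde f$ for every constant $c_1$. Consequently $\rho^2\le C\inf_{c_1}\int(\Delta-c_1)^2\omega$, and

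$$E\rho^2\le C(\bar Z_0/N+K^{-2s}+N^{-\zeta}).\tag{6.10}$$

Since $\|\tilde f-f_x\|_1\le C\rho$, this proves (6.6).

*(c) The mean.* Condition also on Step 2. We have $\int\tilde w=0$ and $|\tilde w|\le C\omega$. Therefore

$$g(x)-\tilde g=\int\tilde w\,\{\exp(\Delta)-1\}=\int\tilde we_x-\int\tilde we^*+O(\rho^2).\tag{6.11}$$

In each block, (6.4) and Parseval's identity give

$$\int\tilde we_x=\sum_{k\ne0}B_k\mu_k(x)\tilde W_k+\sum_{i=0}^r\int(T^*_{x,i}\tilde w)\,e_{z_i}.\tag{6.12}$$

Let $w=(\theta-g(x))f_x$ and $W_k=\int we^{\mathrm i\xi_k'\theta}$. By Assumption 2.1, the periodisation $\sum_\lambda w(\cdot+\lambda)$ has bounded $s$-Hölder norm. Thus (6.5) applies to $(W_k)$.

Moreover, $|\tilde w-w|\le C(|\Delta|+\rho)\omega$. Periodising this bound and using the Cauchy–Schwarz inequality gives $\sum_k|\tilde W_k-W_k|^2\le C\rho^2$.

It follows that the terms with $|k|>K$ in (6.12) contribute at most $CK^{-s}(K^{-s}+\rho)$. It also follows that, in every retained block,

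$$\sum_{0<|k|\le K}|\tilde W_k|/\delta_k\le A:=CK^{(t-s)_+}\bar Z_t^{1/2}+C\rho\bar Z_0^{1/2}.$$

By Lemma 6.1, (6.8) and (6.9), the expression in braces in (2.8) estimates the remaining terms of (6.12) with bias at most $C\varepsilon_G^2(1+A)$. Its standard deviation is at most $Cm^{-1/2}(1+A)$. Averaging over blocks and using (6.11), we bound the conditional mean error of $\hat g$ by

$$C\big\{\rho^2+K^{-s}(K^{-s}+\rho)+N^{-1/2}(1+A)\big\}.$$

Finally, $\rho K^{-s}\le\rho^2+K^{-2s}$ and $\rho(\bar Z_0/N)^{1/2}\le\rho^2+\bar Z_0/N$. Now (6.10) gives (6.7). ∎

**Lemma 6.5**: *Let Assumption 2.2(i) hold, and consider a block of consecutive data points as $K\to\infty$.*

*(i) If $\nu=2$ and $t>r/2$, then $Z_t(\infty)<\infty$ almost surely.*

*(ii) If $\nu=1$, then $Z_t(K)^{1/2}=O_P\big(\sum_{0<|k|\le K}|k|^{-t}\big)$.*

*(iii) If $\nu\ge1$, there is a random $k$ with $0<|k|\le K$ such that $\delta_k\le CK^{-r/\nu}$, $|k|\to_P\infty$ and $1/|\mu_k(x)|=O_P(1)$.*

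*(iv) If $\nu=1$, part (iii) also holds with its bound on $\delta_k$ replaced by $|k|^r\delta_k=O_P(1/\log K)$.*

*Proof.* Put $\alpha_j=D^{-1}d_{r+j}$ and $y=D^{-1}(x-z_0)$. The map from the block to $(D,\alpha_1,\dots,\alpha_\nu,y)$ is a diffeomorphism on $\{\det D\ne0\}$. So $(\alpha_1,\dots,\alpha_\nu,y)$ modulo one has an absolutely continuous law, and it suffices to prove the claims under the uniform law.

Under that law, for each $k\ne0$, the variables $k'\alpha_1,\dots,k'\alpha_\nu,k'y$ are independent and uniform modulo one. Write $\langle\cdot\rangle$ for distance to the nearest integer. Then $\delta_k\asymp\max_j\langle k'\alpha_j\rangle$ and $|\mu_k(x)|\asymp\langle k'y\rangle$.

(i) Choose $p<1$ with $2tp>r$. As $\nu=2$, the moment $E\delta_k^{-2p}$ is a finite constant. Hence $EZ_t(\infty)^p\le C\sum_{k\neq0}|k|^{-2tp}<\infty$.

(ii) Put $H=\sum_{0<|k|\le K}|k|^{-t}$ and fix $u\in(0,1)$. Outside an event of probability at most $2u$, every $k$ in the sum has $\langle k'\alpha_1\rangle\ge u|k|^{-t}/H$. The expectation of $\sum_k|k|^{-2t}\langle k'\alpha_1\rangle^{-2}$ on this good event is at most $2H^2/u$. The sum therefore exceeds $H^2/u^2$ with probability at most $4u$.

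(iii) Let $k$ minimise $\delta_k$ over $0<|k|\le K$, with ties broken in a fixed order. Dirichlet's pigeonhole principle gives $\delta_k\le CK^{-r/\nu}$. Each fixed nonzero frequency has positive gain almost surely, so $|k|\to\infty$. The minimiser depends only on the $\alpha_j$, so $k'y$ is uniform modulo one.

(iv) Let $k$ minimise $|k|^r\delta_k$ instead. Only the bound on this minimum needs a new argument. Fix a large $T$, and let $E_k=\{\langle k'\alpha_1\rangle\le T|k|^{-r}/\log K\}$.

For $r\ge2$, take the primitive vectors with $|k|\le K$, one from each pair $\pm k$. They are pairwise linearly independent, so their events $E_k$ are pairwise independent. Primitive vectors have positive density, so the probabilities sum to at least $cT$. By Chebyshev's inequality, the probability that none of these events occurs is at most $C/T$.

For $r=1$, let $A_j$ and $Q_j$ be the partial quotients and convergent denominators of $\alpha_1$. We use three classical facts (Khinchin 1964):

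- $Q_j\langle Q_j\alpha_1\rangle\le1/A_{j+1}$;
- $P(A_{j+1}\ge v\mid A_1,\dots,A_j)\ge c/v$ for $v\ge1$;
- almost surely, $Q_j\le e^{Cj}$ for all large $j$.

With probability tending to one, the first $c\log K$ denominators are thus at most $K$. With probability at least $1-e^{-cT}$, one of the corresponding partial quotients is at least $(\log K)/T$. ∎

### 6.2 Proofs of the upper bounds in Theorems 3.1, 3.2 and 4.1

By Lemma 6.5(i), the probability that a block is not $M_0$-regular tends to zero as $M_0\to\infty$. Stationarity and Markov's inequality then show that $M=O_P(1)$, uniformly in $n$.

In Case II, $\bar Z_{t_0}\le M$ and $\bar Z_0\le MK^{2t_0}$. Hence

$$\bar Z_0/N+K^{-2s}\le CN^{-s/(s+t_0)}\le CN^{-1/2}.$$

Inequality (6.7) with $t=t_0$ gives the upper bound in Theorem 3.1. Inequality (6.6) gives the one in Theorem 4.1(ii), on taking $\kappa$ and $t_0-r/2$ small.

In Case I, Lemma 6.5(ii) gives $\bar Z_0=O_P(K^{2r})$, so

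$$\bar Z_0/N+K^{-2s}=O_P(m^{-s/(s+r)}).$$

With (2.6) and (6.6), this gives the upper bound in Theorem 4.1(i). For Theorem 3.2(ii), apply Lemma 6.5(ii) to $U=K^{(t-s)_+}\bar Z_t^{1/2}$ in (6.7).

- If $s>r$, take $r<t<s$. Then $U=O_P(1)$.
- If $s=r$, take $t=r$, which is allowed since $s$ is an integer. Then $U=O_P(\log m)$.
- If $s<r$, take $s<t<r$. Then $U=O_P(K^{r-s})$, and $N^{-1/2}K^{r-s}=K^{-2s}$. ∎

### 6.3 Proofs of the lower bounds in Theorems 3.1, 3.2 and 4.1

We use Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2). If two models give the resamples laws with Kullback–Leibler divergence at most one, then the minimax risk is at least a constant times the distance between their targets. Below, $\theta_1$ denotes the first coordinate of $\theta$.

First compare $(a,b)=(0,0)$ with $(c_0N^{-1/2}\tanh\theta_1,\,0)$, for a small $c_0>0$. By (6.2), the divergence is at most one. The posterior means at $x$ differ by at least $cN^{-1/2}$, because $\operatorname{Cov}_{\gamma_x}(\theta_1,\tanh\theta_1)>0$. Hence $R_{mn}\ge cN^{-1/2}$ for all data. This completes Theorem 3.1 and the case $s>r$ of Theorem 3.2(ii).

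**Lemma 6.6**: *Fix $s>0$ and $n\ge r+1$. Treat the whole sample as one block with $\nu=n-r-1$, and suppose $\|D\|,\|D^{-1}\|\le M$. Put $\eta_k=\min\{|k|^{-s},(\sqrt m\,\delta_k)^{-1}\}$, with $1/0=\infty$. For all $|k|\ge C$,*

$$R_{mn}\ge c\,|\mu_k(x)|\,|k|^{-s}\eta_k,\qquad R^f_{mn}\ge c\,|\mu_k(x)|\,\eta_k.\tag{6.13}$$

*Proof.* Write $\xi=\xi_k$, and choose $\vartheta$ with $e^{\mathrm i\vartheta}\mu_k(x)=|\mu_k(x)|$. Consider four models, indexed by $A\in\{0,c_0|k|^{-s}\}$ and $\eta\in\{0,c_0\eta_k\}$:

$$a(\theta)=A\tanh(\theta_1)\cos(\xi'\theta)-\eta\cos(\xi'\theta+\vartheta),\qquad b(u)=\eta\cos\{\xi'(u+z_0)+\vartheta\}.$$

Since $|\xi|\asymp|k|$, these functions lie in $\mathcal H$ for small $c_0$. They satisfy

$$a(\theta)+b(\theta-z)=A\tanh(\theta_1)\cos(\xi'\theta)+\eta\operatorname{Re}\big\{\mu_k(z)e^{\mathrm i(\xi'\theta+\vartheta)}\big\}.$$

We have $\mu_k(z_i)=0$ for $0\le i\le r$. By (6.2), changing $\eta$ with $A$ held fixed therefore costs a divergence of at most $Cmc_0^2\eta_k^2\delta_k^2\le1$.

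At $x$, the posterior is proportional to $\gamma_x\exp\{(A\tanh\theta_1+v)\cos\xi'\theta\}$, where $v=\eta|\mu_k(x)|$. Let $F(A,v)$ be the mean of $\theta_1$ under this density. The derivative $\partial_A\partial_vF$ is the joint third cumulant of $\theta_1$, $\tanh(\theta_1)\cos\xi'\theta$ and $\cos\xi'\theta$. By the Riemann–Lebesgue lemma,

$$\partial_A\partial_vF(0,0)\to\tfrac12\operatorname{Cov}_{\gamma_x}(\theta_1,\tanh\theta_1)>0\qquad\text{as }|\xi|\to\infty.$$

This derivative is Lipschitz near the origin, uniformly in $\xi$. For large $|k|$, and with $A$ and $\eta$ at their nonzero values, we obtain

$$\{F(A,v)-F(A,0)\}-\{F(0,v)-F(0,0)\}\ge cAv.$$

One of the two differences in braces has absolute value at least $cAv/2$. Le Cam's bound for that pair gives the first inequality in (6.13).

For the second, take $A=0$. The two posteriors at $x$ have log ratio $O(v)$ uniformly, so their squared Hellinger distance is at most $Cv$ times their $L_1$ distance. By (6.2), it is at least $cv^2\operatorname{Var}_{\gamma_x}(\cos\xi'\theta)$, and this variance tends to $1/2$. The $L_1$ distance is therefore at least $cv$. ∎

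*Theorem 3.2(i).* The risk does not increase with $n$, so take $n=r+1$. Then $\delta_k=0$, and almost surely $\mu_k(x)\ne0$ for all $k\ne0$. For one large $k$, the bound (6.13) is positive and does not depend on $m$.

*Theorem 3.2(iii).* Take $K=m^{1/(2s+2r/\nu)}$, and take $k$ from Lemma 6.5(iii). Then $\eta_k\ge cK^{-s}$, and (6.13) gives

$$K^{-2s}/R_{mn}=O_P(1),\qquad K^{-s}/R^f_{mn}=O_P(1).$$

The first relation is the claim. With $\nu=1$, the two relations also give the lower bounds in Theorem 3.2(ii) for $s<r$ and in Theorem 4.1(i).

*Theorem 3.2(ii) for $s=r$.* Take $K=m^{1/(8r)}$, and take $k$ from Lemma 6.5(iv). Then

$$|k|^{-r}\eta_k\ge\min\big\{m^{-1/4},\ m^{-1/2}(|k|^r\delta_k)^{-1}\big\},$$

and (6.13) gives $m^{-1/2}(\log m)/R_{mn}=O_P(1)$.

*Theorem 4.1(ii).* Put $h=N^{-1/(2s+r)}$, and place $\lfloor1/h\rfloor^r$ disjoint cubes of side $h$ in $[0,1]^r$. Keep the half of them with the smallest mass under $\sum_i\gamma_{X_i}$. Each of these has mass at most $Cnh^r$.

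Let $y_j$ be their lower corners. Fix a nonzero smooth $\psi$, supported in $(0,1)^r$, with $\int\psi=0$. For signs $\sigma_j$, take $b=0$ and

$$a(\theta)=\log\Big\{1+\frac{c_0h^s}{\gamma_x(\theta)}\sum_j\sigma_j\psi\Big(\frac{\theta-y_j}{h}\Big)\Big\},$$

which lies in $\mathcal H$ for small $c_0$.

By (6.2), changing one sign costs a divergence of at most $Cc_0^2mnh^{2s+r}\le1$. The $L_1$ distance between two posteriors at $x$ is $ch^{s+r}$ times the number of differing signs. Assouad's lemma (Tsybakov 2009, Theorem 2.12), which sums the two-point bound over the signs, gives $R^f_{mn}\ge ch^s$. ∎

### 6.4 Proof of Theorem 3.3

Fix a non-integer $s'>s$. Choose $b\in\mathcal H$ smooth away from the origin and equal to $c_0(u'u)^{s'/2}$ near it. Take $a=0$, and let $g_1$ be the first coordinate of $g(x)$ in this model.

Let $V$ be the finite-dimensional span of the functions $P(\theta)\phi(\theta-X_i)$, where $i\le n$ and $P$ is a polynomial of degree at most two. Every member of $V$ is infinitely differentiable near $\theta=x$. The function $F(\theta)=(\theta_1-g_1)\phi(\theta-x)$ is not, so $F\notin V$. Hence there is a smooth, compactly supported $\psi$ that is orthogonal to $V$ and has $\int\psi F\ne0$.

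For small $\tau>0$, the function $a=\log(1+\tau\psi/\pi_0)$ lies in $\mathcal H$ and defines a second model with the same $b$. The two models have different posterior means at $x$. At every $X_i$ they have the same posterior mean and covariance matrix.

All these posteriors have bounded densities and finite second moments. By the local central limit theorem (Bhattacharya and Rao 1976, Theorem 19.1), the density of $\sqrt m\{\bar\theta_i-g(X_i)\}$ converges uniformly to the same normal density under both models. Since $n$ is fixed, Scheffé's lemma shows that the total variation distance between the two laws of $(\bar\theta_1,\dots,\bar\theta_n)$ tends to zero. Le Cam's bound, in its total variation form, completes the proof. ∎

## REFERENCES

Barber, S., Voss, J. and Webster, M. (2015), "The Rate of Convergence for Approximate Bayesian Computation", *Electronic Journal of Statistics*, **9**, 80–105.

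Bhattacharya, R. N. and Rao, R. R. (1976), *Normal Approximation and Asymptotic Expansions* (New York: Wiley).

Bickel, P. J. and Ritov, Y. (1988), "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates", *Sankhyā A*, **50**, 381–393.

Blum, M. G. B. (2010), "Approximate Bayesian Computation: A Nonparametric Perspective", *Journal of the American Statistical Association*, **105**, 1178–1187.

De Canditiis, D. and Pensky, M. (2006), "Simultaneous Wavelet Deconvolution in Periodic Setting", *Scandinavian Journal of Statistics*, **33**, 293–306.

DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025), "Optimal Recovery Meets Minimax Estimation", arXiv:2502.17671.

Fannjiang, A. (2019), "Raster Grid Pathology and the Cure", *Multiscale Modeling and Simulation*, **17**, 973–995.

Gao, J. and Hong, H. (2014), "Nonparametric Regression Approach to Bayesian Estimation", Working Paper 25/14, Department of Econometrics and Business Statistics, Monash University.

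Geweke, J. (1989), "Bayesian Inference in Econometric Models Using Monte Carlo Integration", *Econometrica*, **57**, 1317–1339.

Gilbert, P. B., Lele, S. R. and Vardi, Y. (1999), "Maximum Likelihood Estimation in Semiparametric Selection Bias Models with Application to AIDS Vaccine Trials", *Biometrika*, **86**, 27–43.

Johnstone, I. M. and Raimondo, M. (2004), "Periodic Boxcar Deconvolution and Diophantine Approximation", *Annals of Statistics*, **32**, 1781–1804.

Khinchin, A. Ya. (1964), *Continued Fractions* (Chicago: University of Chicago Press).

Kuhn, J. R., Lin, H. and Loranz, D. (1991), "Gain Calibrating Nonuniform Image-Array Data Using Only the Image Data", *Publications of the Astronomical Society of the Pacific*, **103**, 1097–1108.

Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2015), "Asymptotics for In-Sample Density Forecasting", *Annals of Statistics*, **43**, 620–651.

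Li, W. and Fearnhead, P. (2018), "Convergence of Regression-Adjusted Approximate Bayesian Computation", *Biometrika*, **105**, 301–318.

Pfanzagl, J. (1982), *Contributions to a General Asymptotic Statistical Theory* (New York: Springer).

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation* (New York: Springer).

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes* (New York: Springer).

Wong, W. H. and Shen, X. (1995), "Probability Inequalities for Likelihood Ratios and Convergence Rates of Sieve MLEs", *Annals of Statistics*, **23**, 339–362.
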